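# No Extra Dimensions: Online PCA with Offline-Optimal Spectral Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online PCA, where $n$ vectors arrive one at a time and each must be assigned a low-dimensional code immediately and irrevocably. The error is the squared spectral norm of the residual left by the best linear reconstruction from the codes. Offline, $k$ dimensions give error $\sigma_{k+1}^2$. The best known online algorithm (Karnin and Liberty, 2015) uses $O(k\log n/\varepsilon^2)$ dimensions to reach the weaker target $\sigma_{k+1}^2+\varepsilon\sigma_1^2$.

We show that no extra dimension is needed. A deterministic algorithm with exactly $k$ dimensions has error at most $(1+\varepsilon)\sigma_{k+1}^2$ at every time, on every stream. The cost of being online appears instead in the numerical range of the codes, and we determine this cost up to logarithmic factors. In particular, if codes and decoders must stay bounded on all streams, then $\tilde\Theta(k/\varepsilon)$ dimensions are necessary and sufficient for error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$.

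## 1 Introduction

Principal component analysis is often the first stage of a learning system. When the later stages run online, they consume each low-dimensional code as soon as it is produced, so the code cannot be revised. The same constraint arises in continual learning, where a task's head is frozen when the task ends and only the shared feature map can be retrained (Peng and Risteski, 2022).

Formally, the learner receives $x_1,x_2,\ldots\in\mathbb R^d$ and outputs $y_t\in\mathbb R^\ell$ before seeing $x_{t+1}$. Let $X$ and $Y$ have these vectors as columns. Following Karnin and Liberty (2015), the learner wants both $\ell$ and $\min_\Phi\|X-\Phi Y\|^2$ to be small, where $\|\cdot\|$ is the spectral norm.

A learner who knew $X$ in advance could reach error $\sigma_{k+1}^2(X)$ with $\ell=k$. Online, a direction that looks dominant today may be overtaken tomorrow, when its coordinates have already been written. Existing algorithms respond by opening more coordinates. Their dimension grows as the required accuracy improves, and their error contains a multiple of $\sigma_1^2$, which can be far larger than the optimum. This leads to the question:

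> *How many dimensions does an online learner need to match the spectral error of offline rank-$k$ PCA?*

We prove that the answer is $k$, for every approximation factor $1+\varepsilon>1$. We also solve the variant in which an error budget is given: up to a factor $1+\varepsilon$ in the error, the offline number of dimensions suffices on every instance. Finally, we show that extra dimensions are needed to keep the codes and decoders bounded, and we give nearly matching bounds for that requirement.

Our algorithm rests on an inertia argument. The quadratic form $\|Xw\|^2-\theta\|w\|^2$ has at most $k$ positive directions when $\theta\ge\sigma_{k+1}^2(X)$. A maximal positive subspace can be built online, and any such subspace yields good codes, even if it is far from the top singular subspace.

### 1.1 Related work

**Online PCA in the spectral norm.** Karnin and Liberty (2015) give two deterministic algorithms. The first receives a budget $\Delta$ and has error not much larger than $\Delta$. It uses $O(k/\varepsilon)$ dimensions whenever $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$. The second receives $k$ and $\varepsilon$, and has error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with $O(k\log n/\varepsilon^2)$ dimensions. To our knowledge these are the best previous bounds. Table 1 compares them with ours.

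**Online PCA in the Frobenius norm.** Boutsidis et al. (2015) introduced online PCA with irrevocable codes. They require an isometric decoder and obtain additive error with $k\cdot\mathrm{poly}(1/\varepsilon)$ dimensions. Bhaskara et al. (2019) and Braverman et al. (2020) obtain relative error by random sampling. The latter use $k/\varepsilon$ dimensions times factors logarithmic in $n$ and in a condition number. For general linear decoders, Corollary 1 removes both the randomness and these factors.

**Maintaining a subspace.** In regret formulations of online PCA (Warmuth and Kuzmin, 2008; Buzaglo et al., 2026) and in consistent low-rank approximation (Woodruff and Zhou, 2026), the learner outputs a sequence of subspaces. No single decoder has to explain all past outputs.

The closest technique to ours is the Schur method of van der Veen (1996). For a known error budget, it uses the inertia of an indefinite form to compute and update approximants of minimal rank. We use inertia to obtain irrevocable codes with bounded decoders, and then remove the need to know the budget. Keeping old codes fixed up to a $k\times k$ change of basis is a device from incremental SVD (Brand, 2006).

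| Algorithm | Input | Error | Dimension |
|---|---|---|---|
| Karnin and Liberty (2015) | $\Delta$ | about $\Delta$ | $O(k/\varepsilon)$ if $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$ |
| Karnin and Liberty (2015) | $k,\varepsilon$ | $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ | $O(k\log n/\varepsilon^2)$ |
| **Theorem 1** | $k,\varepsilon$ | $(1+\varepsilon)\sigma_{k+1}^2$ | $k$ |
| **Theorem 2** | $\Delta,\varepsilon$ | $(1+\varepsilon)\Delta$ | $k$ if $\Delta\ge\sigma_{k+1}^2$ |
| **Theorems 3 and 4** (bounded gain) | $k,\varepsilon$ | $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ | $O(\frac k\varepsilon\log\frac2\varepsilon)$ and $\Omega(\frac k\varepsilon)$ |

*Table 1: Guarantees for online PCA in the squared spectral norm. Gain is defined in Section 2.*

## 2 Problem setup

Write $X_t=[x_1,\ldots,x_t]$ and $Y_t=[y_1,\ldots,y_t]$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in nonincreasing order and padded with zeros. Throughout, $\varepsilon\in(0,1]$ and $k\ge1$. We make no assumption on the stream. The error of a code matrix is
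$$
\mathrm{err}(X,Y):=\|X-XY^+Y\|^2=\min_\Phi\|X-\Phi Y\|^2 .
$$
The two expressions agree because $X-XY^+Y=(X-\Phi Y)(I-Y^+Y)$ for every *decoder* $\Phi$. If $Y$ has $\ell$ rows, then $\mathrm{err}(X,Y)\ge\sigma_{\ell+1}^2(X)$ by the Eckart–Young–Mirsky theorem. When an algorithm opens a new coordinate, earlier codes are zero in that coordinate.

The error does not depend on the scale of the codes, so we track scale separately.

**Definition 1 (Gain).** The matrix $Y$ achieves error $\Delta$ on $X$ with *gain* $M$ if $\|Y\|\le M\|X\|$ and $\|X-\Phi Y\|^2\le\Delta$ for some $\Phi$ with $\|\Phi\|\le M$.

Offline PCA has gain 1. Perturbing $Y$ by a matrix of norm $\xi\|Y\|$ moves the reconstruction by at most $\xi M^2\|X\|$. Thus $\log M$ measures the extra precision needed to store the codes.

Let $t_1$ be the first time at which $\sigma_{k+1}(X_t)>0$. The *range* of the stream is
$$
\kappa_t:=\sigma_{k+1}^2(X_t)/\sigma_{k+1}^2(X_{t_1})\quad\text{for } t\ge t_1,
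$$
with $\kappa_t:=1$ before $t_1$.

We obtain decoders from the following standard fact (Douglas, 1966).

**Fact 1.** If $\|Xw\|^2\le a^2\|w\|^2+b^2\|Yw\|^2$ for all $w$, then $\|X-\Phi Y\|\le a$ for some $\Phi$ with $\|\Phi\|\le b$.

Indeed, $(aw,bYw)\mapsto Xw$ is a contraction, and it extends by zero to a contraction $[K_1,K_2]$ on the whole space. Take $\Phi=bK_2$.

## 3 Algorithm

**Overview.** The algorithm has two levels.

- The lower level solves the problem for a fixed budget. It opens a coordinate when an eigenvalue of the data covariance reaches a threshold slightly above the budget.
- The upper level raises the budget as $\sigma_{k+1}$ grows. At each increase it restarts the lower level on reweighted data, and writes the new codes into the same $k$ coordinates.

**The lower level.** Algorithm 1 feeds each vector in fractions, so that it can stop exactly when a threshold is reached. The thresholds decrease, which will keep the decoder bounded.

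---

**Algorithm 1** Threshold crossing

**Input:** budget $\Delta>0$ and accuracy $\varepsilon$.

**Initialize:** $C=0\in\mathbb R^{d\times d}$, $m=0$, and thresholds $h_j=(1+\frac{\varepsilon}{2j})\Delta$.

On receiving $x$, set $s=1$ and $y=0$. Repeat the following while $s>0$, and then output $y$.

1. Let $\tau$ be the smallest number in $(0,s]$ with $\lambda_{m+1}(C+\tau xx^\top)=h_{m+1}$. If there is none, let $\tau=s$.
2. Set $C\leftarrow C+\tau xx^\top$ and $s\leftarrow s-\tau$. For each $j\le m$, add $\tau\langle u_j,x\rangle$ to coordinate $j$ of $y$.
3. Compute an orthonormal eigenbasis $v_1,\ldots,v_d$ of $C$, in nonincreasing order of eigenvalue.
4. While $\lambda_{m+1}(C)\ge h_{m+1}$, set $m\leftarrow m+1$ and $u_m\leftarrow v_m$.

---

The vectors $u_j$ need not be orthogonal, and they may drift far from the current principal directions. The codes nevertheless remain accurate.

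**Lemma 1.** At any time, let $X$ and $Y$ be the inputs and outputs of Algorithm 1, and let $m$ be the number of open coordinates. Then, for all $w$:

1. $m\le\#\{i:\sigma_i^2(X)>\Delta\}$;
2. $\|Xw\|^2\le(1+\varepsilon)\Delta\|w\|^2+\frac{48m^2}{\varepsilon}\|Yw\|^2$;
3. $\|Yw\|\le\sqrt m\,\big(\|Xw\|+\sqrt{h_1}\,\|w\|\big)$.

The proof is in Appendix A.

**The upper level.** Restarting Algorithm 1 with a larger budget $\Delta$ raises two difficulties.

First, the errors of successive runs could add up. Let $S$ be the covariance of the residual already incurred. The budget that remains is the matrix $\Delta I-S$, so we multiply the data by $(\Delta I-S)^{-1/2}$ and restart with a budget just below 1. This reweighting does not create more than $k$ directions above the budget.

Second, every run could need $k$ new coordinates. To avoid this, we summarize the recoverable part of the past by $k$ virtual vectors and feed them to the new run first. A change of basis then makes their new codes agree with the codes already written.

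---

**Algorithm 2** Online PCA in $k$ dimensions

**Input:** $k$ and $\varepsilon$. Set $\beta=\varepsilon/4$ and $\delta=\beta/(20k)$.

While $\operatorname{rank}X_t\le k$, output the coordinates of $x_t$ in the Gram–Schmidt basis of the inputs.

A phase starts at time $t_1$, and afterwards whenever $\sigma_{k+1}^2(X_t)>(1-\beta)\Delta$ for the current $\Delta$. When a phase starts at time $t$, do the following before encoding $x_t$.

1. Set $\Delta=\sigma_{k+1}^2(X_t)/(1-\beta)^2$.
2. Compute
$$
T=(Y_{t-1}Y_{t-1}^\top)^{1/2},\qquad B=X_{t-1}Y_{t-1}^\top T^{-1},
$$
$$
S=X_{t-1}X_{t-1}^\top-BB^\top,\qquad W=(\Delta I-S)^{-1/2}.
$$
3. Start a new copy of Algorithm 1 with budget $1-\beta$ and accuracy $\beta/2$, padding its codes to length $k$. Feed it the $k$ columns of $WB$, and let $H\in\mathbb R^{k\times k}$ be their codes.
4. Obtain $\hat H$ from $H$ by raising every singular value below $\delta$ to $\delta$. Set $L=T\hat H^{-1}$.

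For each $x_t$ in the phase, feed $Wx_t$ to the current copy, receive its code $y'_t$, and output $y_t=Ly'_t$.

---

**Lemma 2.** Consider a phase with budget $\Delta$. Suppose that the earlier codes have rank $k$ and error at most $(1-\beta)\Delta$. Let $X,Y$ be the complete input and code matrices at any time in the phase, or just before its first vector. Set
$$
\Gamma=54k/\beta,\qquad |w|_\Delta=\|Xw\|/\sqrt\Delta+\|w\| .
$$
Then the copy of Algorithm 1 has opened at most $k$ coordinates, and:

1. $\|X-\Phi Y\|^2\le\Delta$ for some $\Phi$ with $\|\Phi L\|\le\Gamma\sqrt\Delta$;
2. $\|L^{-1}Yw\|\le\Gamma|w|_\Delta$ for all $w$;
3. $|w|_\Delta\le\Gamma\|L^{-1}Yw\|$ for all $w$ in the row space of $Y$.

The proof is in Appendix B. The lemma does not depend on how the earlier codes were produced. Any rank-$k$ history with small enough error can be continued.

## 4 Performance Guarantees

Our main result is the following.

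**Theorem 1.** Algorithm 2 outputs codes in $\mathbb R^k$. On every stream and at every time $t$,
$$
\mathrm{err}(X_t,Y_t)\le(1+\varepsilon)\,\sigma_{k+1}^2(X_t).
$$
This error is achieved with a gain $M_t$ satisfying
$$
\log M_t=O\Big(\big(1+\varepsilon^{-1}\log\kappa_t\big)\log\frac{2k}{\varepsilon}\Big).
$$

The factor $1+\varepsilon$ cannot be replaced by 1. Take $k=1$, $x_1=e_1$ and $x_2=2e_2$. Zero error at time 1 forces $y_1\ne0$. The error at time 2 is then $(4y_1^2+y_2^2)/(y_1^2+y_2^2)$, which exceeds $\sigma_2^2(X_2)=1$.

*Proof of the error bound.* The error is zero before $t_1$. Since $X_{t_1}$ has rank $k+1$, both $X_{t_1-1}$ and $Y_{t_1-1}$ have rank $k$. All later code matrices therefore have rank $k$, and Lemma 2 applies to the first phase.

Let phase $p$ start at time $t_p$ with budget $\Delta_p$. The rule for starting a phase gives
$$
\Delta_p<(1-\beta)\Delta_{p+1}. \tag{1}
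$$
If Lemma 2 applies to phase $p$, that phase ends with error at most $\Delta_p$. By (1), the lemma then applies to phase $p+1$. Hence at every time $t$ in any phase $p$,
$$
\mathrm{err}(X_t,Y_t)\le\Delta_p=\frac{\sigma_{k+1}^2(X_{t_p})}{(1-\varepsilon/4)^2}\le(1+\varepsilon)\sigma_{k+1}^2(X_t).
$$
The gain is bounded in Appendix C. ∎

**Comparison with offline PCA.** With a known budget, the lower level alone matches the offline dimension, and its gain is polynomial.

**Theorem 2.** Let $r=\#\{i:\sigma_i^2(X_t)>\Delta\}$, the least dimension in which error $\Delta$ is possible offline. At time $t$, Algorithm 1 uses at most $r$ dimensions and achieves error $(1+\varepsilon)\Delta$ with gain $7r/\sqrt\varepsilon$.

*Proof.* Items 1 and 2 of Lemma 1, with Fact 1, bound the dimension, the error and the decoder. If $m\ge1$, then $h_1\le\|X_t\|^2$, so item 3 gives $\|Y_t\|\le2\sqrt m\|X_t\|$. ∎

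The spectral guarantee also controls all Schatten norms $\|\cdot\|_{S_p}$ at once.

**Corollary 1.** Run Algorithm 2 with dimension $\ell$, and let $R=X_t-X_tY_t^+Y_t$. For all $k\le\ell$ and $1\le p<\infty$,
$$
\|R\|_{S_p}^p\le\Big(1+\frac{(1+\varepsilon)^{p/2}\,k}{\ell+1-k}\Big)\sum_{i>k}\sigma_i^p(X_t).
$$
In particular, $k+\lceil2k/\xi\rceil$ dimensions give squared Frobenius error within a factor $1+\xi$ of the rank-$k$ optimum.

*Proof.* For $i>k$, use $\sigma_i(R)\le\sigma_i(X_t)$. For $i\le k$, Theorem 1 gives $\sigma_i^2(R)\le(1+\varepsilon)\sigma_{\ell+1}^2(X_t)$. Finally, $(\ell+1-k)\sigma_{\ell+1}^p(X_t)\le\sum_{i>k}\sigma_i^p(X_t)$. ∎

**Bounded gain.** The gain in Theorem 1 grows with the range. More dimensions remove this growth, at the error target of Karnin and Liberty (2015).

**Theorem 3.** There is a deterministic online algorithm with dimension $O(\frac k\varepsilon\log\frac2\varepsilon)$ that, on every stream and at every time, achieves error $\sigma_{k+1}^2(X_t)+\varepsilon\sigma_1^2(X_t)$ with gain 5.

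The proof is in Appendix D. The dimension has no dependence on $n$, and its dependence on $1/\varepsilon$ is nearly linear.

**Comparison with lower bounds.** One inequality shows that Theorem 3 and the gain in Theorem 1 are both nearly optimal.

**Theorem 4.** Let $\varepsilon\le1/4$, $M\ge1$, and $\kappa=(1+4\varepsilon)^J$ for an integer $J\ge1$. Consider a possibly randomized online algorithm with dimension $\ell\ge1$. Suppose that for every $d$, every stream of range at most $\kappa$, and every $t$, it achieves error $\sigma_{k+1}^2(X_t)+\varepsilon\sigma_1^2(X_t)$ with gain $M$ with probability at least $3/4$. Then
$$
\ell\,\ln\Big(1+\frac{M^4\kappa}{\varepsilon}\Big)\ge\frac{k\ln\kappa}{128\,\varepsilon}.
$$

The proof is in Appendix E. There are two consequences.

- If $M$ depends only on $k$ and $\varepsilon$, letting $J\to\infty$ gives $\ell\ge k/(128\varepsilon)$. Theorem 3 matches this up to a factor $O(\log(2/\varepsilon))$.
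- If $\ell=k$, $\kappa\ge2$, and $\varepsilon$ is below an absolute constant, then $\log M=\Omega(\varepsilon^{-1}\log\kappa)$. Theorem 1 matches this up to a factor $O(\log(2k/\varepsilon))$.

**Prior knowledge and resources.** Algorithm 2 does not need to know $n$, the range, or any bound on the input norms. It stores $XX^\top$, $XY^\top$, $YY^\top$ and the matrices of the current phase, which is $O(d^2)$ numbers. Per vector it performs $O(k)$ eigendecompositions and matrix products of size at most $d$. Step 1 of Algorithm 1 has a closed form, since its only candidate root is $\tau=1/\big(x^\top(h_{m+1}I-C)^{-1}x\big)$. Our analysis assumes exact arithmetic.

## 5 Discussion and Future Work

In the spectral norm, irrevocable codes can match offline PCA to any fixed accuracy without using more dimensions. The remaining cost is a tradeoff between dimension and gain.

Several questions remain. Logarithmic gaps separate Theorem 4 from the upper bounds. We do not know whether $\tilde O(k/\varepsilon)$ dimensions suffice for relative error with bounded gain, or with an isometric decoder. Lemma 3 in Appendix D gives an isometric decoder, but its dimension depends logarithmically on the growth of the stream. It would also be useful to reduce the $O(d^2)$ memory by sketching, and to analyze rounding errors in the internal computations.

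## A Proof of Lemma 1: Coding with a fixed budget

After every execution of step 4, we have $\lambda_{m+1}(C)<h_{m+1}$. If $m\ge1$, we also have $\lambda_m(C)\ge h_m>\Delta$, because eigenvalues never decrease. Once a vector has been fully processed, $C=XX^\top$. This proves item 1. It also proves the lemma when $m=0$, so assume $m\ge1$.

**Splitting the vectors.** Regard each execution of step 2 as the arrival of a *piece* $\sqrt\tau x$. Its code has entries $\sqrt\tau\langle u_j,x\rangle$ in the coordinates that are already open. Let $\tilde X$ and $\tilde Y$ collect the pieces and their codes.

Let column $t$ of a matrix $\Pi$ have the entries $\sqrt\tau$ on the pieces of $x_t$, and zeros elsewhere. The fractions of each vector sum to 1, so
$$
\Pi^\top\Pi=I,\qquad X=\tilde X\Pi,\qquad Y=\tilde Y\Pi,\qquad \tilde X\tilde X^\top=XX^\top. \tag{2}
$$
It therefore suffices to prove items 2 and 3 for $\tilde X$ and $\tilde Y$.

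**One identity per coordinate.** Let $\mu_j$ be the eigenvalue of $u_j$ when coordinate $j$ is opened. Let $\tilde X_{(j)}$ be $\tilde X$ with all later pieces replaced by zero. Define
$$
z_j=\tilde X_{(j)}^\top u_j/\sqrt{\mu_j}.
$$
Then $\|z_j\|=1$ and $\tilde Xz_j=\sqrt{\mu_j}\,u_j$. Row $j$ of $\tilde Y$ is $u_j^\top(\tilde X-\tilde X_{(j)})$. Hence, for all $w$,
$$
\langle\tilde Xz_j,\tilde Xw\rangle=\mu_j\langle z_j,w\rangle+\sqrt{\mu_j}\,(\tilde Yw)_j. \tag{3}
$$

Call the coordinates opened in one execution of step 4 a *batch*. Within a batch, the $z_j$ are orthonormal and the $\mu_j$ are nonincreasing. Every coordinate has $\mu_j\ge h_j$, with equality for the first coordinate of a batch. Thus $h_1=\mu_1\ge\cdots\ge\mu_m$. Now (3) gives
$$
|(\tilde Yw)_j|\le\|\tilde Xw\|+\sqrt{h_1}\,\|w\|,
$$
which proves item 3.

**A maximal positive subspace.** Put $\theta=\mu_{m+1}:=h_{m+1}$ and $g_i=\mu_i-\mu_{i+1}\ge0$. Then $\sum_{i\le m}g_i=h_1-\theta$. If $i$ is the last coordinate of a batch, then
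$$
g_i\ge h_i-h_{i+1}\ge\eta:=\frac{\varepsilon\Delta}{2m(m+1)}.
$$

Consider the symmetric bilinear form
$$
q(v,w)=\langle\tilde Xv,\tilde Xw\rangle-\theta\langle v,w\rangle .
$$
It has at most $m$ positive eigenvalues, since $\sigma_{m+1}^2(\tilde X)<\theta$.

For $i\le j$, the vector $z_i$ is supported on pieces that precede the opening of coordinate $j$, so $(\tilde Yz_i)_j=0$. By (3),
$$
q(z_i,z_j)=(\mu_{\max(i,j)}-\theta)\langle z_i,z_j\rangle .
$$
For $z=\sum_jc_jz_j$, define the partial sums $p_i=\sum_{j\le i}c_jz_j$. Since $\mu_j-\theta=\sum_{i=j}^m g_i$, we obtain
$$
q(z,z)=\sum_ig_i\|p_i\|^2,\qquad
q(z,w)=\sum_ig_i\langle p_i,w\rangle+\sum_jc_j\sqrt{\mu_j}\,(\tilde Yw)_j. \tag{4}
$$

For a batch $\{a+1,\ldots,b\}$, orthonormality gives
$$
\sum_{j=a+1}^bc_j^2=\|p_b-p_a\|^2\le2\|p_a\|^2+2\|p_b\|^2,
$$
where $p_0=0$. Summing over batches and using (4),
$$
\|c\|^2\le4q(z,z)/\eta. \tag{5}
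$$
Thus $Z=\operatorname{span}\{z_j\}$ has dimension $m$, and $q$ is positive definite on $Z$. It follows that $q(v,v)\le0$ for every $v$ that is $q$-orthogonal to $Z$. Otherwise $q$ would be positive definite on a subspace of dimension $m+1$.

**Conclusion.** Fix $w$, and let $z$ be its $q$-orthogonal projection onto $Z$. Then $q(w,w)\le q(z,z)=q(z,w)$. By (4), (5) and Cauchy–Schwarz,
$$
q(z,w)\le\sqrt{q(z,z)}\Big(\sqrt{h_1-\theta}\,\|w\|+2\sqrt{h_1/\eta}\,\|\tilde Yw\|\Big).
$$
Hence $q(w,w)\le2(h_1-\theta)\|w\|^2+(8h_1/\eta)\|\tilde Yw\|^2$, that is,
$$
\|\tilde Xw\|^2\le(2h_1-\theta)\|w\|^2+\frac{8h_1}{\eta}\|\tilde Yw\|^2 .
$$
Finally, $2h_1-\theta\le(1+\varepsilon)\Delta$ and $8h_1/\eta\le24m(m+1)/\varepsilon\le48m^2/\varepsilon$. This proves item 2. ∎

## B Proof of Lemma 2: Continuing an existing code

Write $X=[X_{\rm old},X_{\rm new}]$, where $X_{\rm new}$ contains the vectors of the current phase and may be empty. Let $Y_{\rm old}$ be the earlier codes, and put $V=T^{-1}Y_{\rm old}$. Then $VV^\top=I$ and $B=X_{\rm old}V^\top$.

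The old residual $R=X_{\rm old}-BV$ satisfies $RV^\top=0$ and $RR^\top=S\preceq(1-\beta)\Delta I$. Therefore $W$ is well defined, and
$$
\|W\|\le(\beta\Delta)^{-1/2},\qquad\|W^{-1}\|\le\sqrt\Delta .
$$
Let $\bar V=\operatorname{diag}(V,I)$ and $\bar R=[R,0]$. The input to the copy of Algorithm 1 is $N=W[B,X_{\rm new}]$, and
$$
X=W^{-1}N\bar V+\bar R,\qquad\bar V\bar V^\top=I,\qquad\bar R\bar V^\top=0. \tag{6}
$$

**At most $k$ coordinates are opened.** During the phase, $\sigma_{k+1}^2(X)\le(1-\beta)\Delta$. So $\|X^\top u\|^2\le(1-\beta)\Delta\|u\|^2$ on a subspace of $\mathbb R^d$ of codimension $k$. For $u$ in this subspace, (6) gives
$$
\|N^\top W^{-1}u\|^2=\|X^\top u\|^2-u^\top Su\le(1-\beta)\,u^\top(\Delta I-S)u=(1-\beta)\|W^{-1}u\|^2 .
$$
By the Courant–Fischer theorem, $\sigma_{k+1}^2(N)\le1-\beta$. Item 1 of Lemma 1 now gives $m\le k$.

**The error.** Let $[H,Y']$ be the codes of $N$. By item 2 of Lemma 1, for all $v$,
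$$
\|Nv\|^2\le(1-\beta/2)\|v\|^2+\frac{96k^2}{\beta}\,\|[H,Y']v\|^2 .
$$
We have $\|\hat H-H\|\le\delta$ and $192k^2\delta^2/\beta\le\beta/2$. Hence
$$
\|Nv\|^2\le\|v\|^2+\frac{192k^2}{\beta}\,\|[\hat H,Y']v\|^2 .
$$
By Fact 1, $N=\Psi[\hat H,Y']+E$ with $\|E\|\le1$ and $\|\Psi\|\le14k/\sqrt\beta$.

Set $\hat Y=[\hat H,Y']\bar V$. By the definition of $L$,
$$
L\hat Y=[TV,\,LY']=[Y_{\rm old},\,LY']=Y .
$$
Take $\Phi=W^{-1}\Psi L^{-1}$. Then $\|\Phi L\|\le14k\sqrt{\Delta/\beta}\le\Gamma\sqrt\Delta$. By (6), $X-\Phi Y=W^{-1}E\bar V+\bar R$, so
$$
(X-\Phi Y)(X-\Phi Y)^\top=W^{-1}EE^\top W^{-1}+S\preceq(\Delta I-S)+S=\Delta I .
$$
This proves item 1.

**The norm bounds.** By (6), $\|N\bar Vw\|=\|W(X-\bar R)w\|\le|w|_\Delta/\sqrt\beta$. The first threshold of the copy is at most 1. Item 3 of Lemma 1 therefore gives
$$
\|\hat Yw\|\le\sqrt k\,\big(\|N\bar Vw\|+\|w\|\big)+\delta\|w\|\le3\sqrt{k/\beta}\;|w|_\Delta .
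$$
This proves item 2.

For item 3, note that $\hat Y\hat Y^\top\succeq\hat H\hat H^\top\succeq\delta^2I$. Thus $\|w\|\le\|\hat Yw\|/\delta$ on the row space of $\hat Y$, which is the row space of $Y$. The decoder above gives
$$
\|Xw\|/\sqrt\Delta\le\|w\|+\frac{14k}{\sqrt\beta}\|\hat Yw\| .
$$
Consequently $|w|_\Delta\le(40k/\beta+14k/\sqrt\beta)\|\hat Yw\|\le\Gamma\|\hat Yw\|$. ∎

## C Theorem 1: The gain bound

The gain is 1 before $t_1$. Let $L_p$ be the matrix $L$ of phase $p$.

At time $t_1-1$ we have $\|Yw\|=\|Xw\|$ for all $w$. By interlacing,
$$
\sigma_k(X_{t_1-1})\ge\sigma_{k+1}(X_{t_1})\ge\tfrac34\sqrt{\Delta_1}.
$$
So every $w$ in the row space of $Y$ satisfies $\|Yw\|\le\sqrt{\Delta_1}\,|w|_{\Delta_1}\le3\|Yw\|$. As $w$ ranges over this space, $Yw$ ranges over $\mathbb R^k$. Items 2 and 3 of Lemma 2 then give
$$
\|L_1\|\le\Gamma\sqrt{\Delta_1},\qquad\|L_1^{-1}\|\le3\Gamma/\sqrt{\Delta_1}.
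$$

At time $t_{p+1}-1$, Lemma 2 applies to both phase $p$ and phase $p+1$, with the same $X$ and $Y$. Moreover,
$$
|w|_{\Delta_{p+1}}\le|w|_{\Delta_p}\le\sqrt{\Delta_{p+1}/\Delta_p}\;|w|_{\Delta_{p+1}} .
$$
Hence $\|L_{p+1}^{-1}L_p\|\le\Gamma^2$ and $\|L_p^{-1}L_{p+1}\|\le\Gamma^2\sqrt{\Delta_{p+1}/\Delta_p}$. By induction,
$$
\|L_p\|\le\Gamma^{2p-1}\sqrt{\Delta_p},\qquad\|L_p^{-1}\|\le3\Gamma^{2p-1}/\sqrt{\Delta_1}.
$$

At a time $t$ in phase $p$, we have $\sqrt{\Delta_p}\le\frac43\|X_t\|$ and $\Delta_p/\Delta_1\le\kappa_t$. Items 2 and 1 of Lemma 2 give, respectively,
$$
\|Y_t\|\le3\Gamma^{2p}\|X_t\|,\qquad\|\Phi\|\le3\Gamma^{2p}\sqrt{\kappa_t}.
$$
By (1), $p\le1+\beta^{-1}\ln\kappa_t$. Since $\Gamma=216k/\varepsilon$, the choice $M_t=3\Gamma^{2p}\sqrt{\kappa_t}$ satisfies the stated bound. ∎

## D Proof of Theorem 3: Bounded gain

### D.1 An isometric routine

We use the rule of Boutsidis et al. (2015) and Karnin and Liberty (2015), which stores a top eigenvector of the residual covariance when its eigenvalue becomes large. We combine it with fractional feeding and a rising budget. The count of stored vectors is a determinant argument, in the spirit of Cohen et al. (2016).

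The routine receives budgets $0<\Delta_1\le\Delta_2\le\cdots$, one per vector. It maintains the covariance $C$ and a matrix $U$ with orthonormal columns, initially empty. Let $Q=I-UU^\top$.

The vector $x_t$ is fed in fractions, as in Algorithm 1. A fraction $\tau$ adds $\tau x_tx_t^\top$ to $C$ and $\tau U^\top x_t$ to the code. A fraction ends as soon as $\lambda_1(QCQ)=\Delta_t$. While this equality holds, the routine appends a unit top eigenvector of $QCQ$ to $U$ and updates $Q$.

**Lemma 3.** Suppose that $\Delta_t\ge(1+\alpha)\sigma_{k+1}^2(X_t)$ for all $t$, where $\alpha>0$. At time $t$ we have $\|X_t-UY_t\|^2\le\Delta_t$. If $U$ has $m>k$ columns, then
$$
m\le k+\frac{k\ln(\|X_t\|^2/\Delta_1)}{\ln(1+\alpha)}.
$$

*Proof.* Let $u_j$ be column $j$ of $U$, and let $\mu_j$ be the budget when it was appended. Define the pieces and the matrices $\tilde X,\tilde Y,\tilde X_{(j)}$ as in Appendix A, so that (2) holds.

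We claim that
$$
(\tilde X-U\tilde Y)(\tilde X-U\tilde Y)^\top=\sum_j\mu_ju_ju_j^\top+QCQ .
$$
Feeding a piece adds $\tau Qx_tx_t^\top Q$ to both sides. Appending an eigenvector moves one term of the spectral decomposition of $QCQ$ into the sum. This proves the claim. The right side has norm at most $\Delta_t$, so (2) gives the error bound.

For the count, let $z_j=\tilde X_{(j)}^\top u_j/\sqrt{\mu_j}$, which is a unit vector. Suppose $i<j$. Just before $u_i$ was appended, both $u_i$ and $u_j$ lay in the range of $Q$, and $u_i$ was an eigenvector of $QCQ$. Hence
$$
u_j^\top\tilde X_{(i)}\tilde X_{(i)}^\top u_i=0 .
$$
It follows that the $z_j$ are orthonormal, and that $F=U^\top\tilde X[z_1,\ldots,z_m]$ is triangular with diagonal entries $\sqrt{\mu_j}$.

The first $j$ columns of $F$ form the matrix $U^\top\tilde X_{(j)}[z_1,\ldots,z_j]$. Its squared $(k+1)$-th singular value is at most $\mu_j/(1+\alpha)$. Adding the other $m-j$ columns and using interlacing gives
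$$
\sigma_{k+1+m-j}^2(F)\le\frac{\mu_j}{1+\alpha},\qquad j=k+1,\ldots,m .
$$
The first $k$ singular values of $F$ are at most $\|X_t\|$. Therefore
$$
\prod_{j=1}^m\mu_j=(\det F)^2\le\|X_t\|^{2k}\prod_{j=k+1}^m\frac{\mu_j}{1+\alpha}.
$$
Since $\mu_j\ge\Delta_1$, we obtain $(1+\alpha)^{m-k}\le(\|X_t\|^2/\Delta_1)^k$. ∎

### D.2 Reusing coordinates

Let $\rho=32/\varepsilon$ and $\Lambda_p=\rho^p$ for $p\in\mathbb Z$. Output zero while $X_t=0$. Afterwards, copy $p$ of the routine receives the vectors $x_t$ for which $\Lambda_p<\|X_t\|^2\le\Lambda_{p+2}$, with budgets
$$
\Delta_t=(1+\varepsilon/2)\,\sigma_{k+1}^2(X_t)+\Lambda_p .
$$
Its input is a column submatrix of $X_t$, so Lemma 3 applies with $\alpha=\varepsilon/2$. Each copy needs at most
$$
k+\frac{2k\ln\rho}{\ln(1+\varepsilon/2)}=O\Big(\frac k\varepsilon\log\frac2\varepsilon\Big)
$$
coordinates. We use two blocks of this size, and copy $p$ writes into block $p\bmod2$. Copies that share a block run at disjoint times.

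While a copy runs, $\Delta_t\le2.5\|X_t\|^2$. Since $U$ is an isometry, the squared norm of that copy's code matrix is at most
$$
\big(\|X_t\|+\sqrt{\Delta_t}\big)^2\le7\|X_t\|^2 .
$$
The codes written in its block before copy $p$ starts therefore have squared norm at most $7(\Lambda_p+\Lambda_{p-2}+\cdots)\le8\Lambda_p$.

At time $t$, choose $p$ with $\Lambda_{p+1}<\|X_t\|^2\le\Lambda_{p+2}$. Decode the block of copy $p$ with its matrix $U$, and ignore the other block. This decoder has norm at most 1.

On the columns received by copy $p$, the squared error is at most $\Delta_t$. On the earlier columns it is at most $(1+\sqrt8)^2\Lambda_p\le15\Lambda_p$. The total is at most
$$
(1+\varepsilon/2)\sigma_{k+1}^2(X_t)+16\Lambda_p\le\sigma_{k+1}^2(X_t)+\varepsilon\sigma_1^2(X_t).
$$
Summing over copies $p$ and $p+1$ and their predecessors,
$$
\|Y_t\|^2\le14\|X_t\|^2+8\Lambda_p+8\Lambda_{p+1}\le25\|X_t\|^2 .
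$$
Thus the gain is at most 5. ∎

## E Proof of Theorem 4: The lower bound

**The stream.** Let $d=\lceil32k\ell J/\varepsilon\rceil$ and $a_j=(1+4\varepsilon)^j$. The stream begins with $e_1,\ldots,e_d$ and then has $J$ stages. In stage $j$, put $g=a_j-a_{j-1}=4\varepsilon a_{j-1}$, and present $\sqrt g\,e_1,\ldots,\sqrt g\,e_d$ in a fresh uniformly random order. After stage $j$, the covariance is $a_jI$. The range of the whole stream is $\kappa$.

The *checkpoint* of stage $j$ is the time after its first $k$ vectors. Let $\mathcal I$ be the set of their coordinates. At the checkpoint, $\sigma_1^2=a_j$ and $\sigma_{k+1}^2=a_{j-1}$. The permitted error is therefore
$$
a_{j-1}+\varepsilon a_j\le a_{j-1}+g/2 .
$$

**A potential.** Let $\nu=\varepsilon/M^2$. At any time, define
$$
A=\nu I_\ell+YY^\top,\qquad K=XY^\top A^{-1}YX^\top .
$$
The determinant of $A$ never decreases. The matrix $K$ has rank at most $\ell$ and satisfies $0\preceq K\preceq XX^\top$. Completing the square in $\Phi$ shows that, for every $\Phi$,
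$$
XX^\top-K\preceq(X-\Phi Y)(X-\Phi Y)^\top+\nu\,\Phi\Phi^\top. \tag{7}
$$

Use the superscript $0$ for quantities at the start of stage $j$. Then $\operatorname{tr}K^0\le\ell a_{j-1}$, and $\mathcal I$ is independent of $K^0$. By Markov's inequality,
$$
\Pr\big[\operatorname{tr}K^0_{\mathcal I\mathcal I}>g/16\big]\le\frac{16k\ell a_{j-1}}{dg}=\frac{4k\ell}{\varepsilon d}\le\frac1{8J}.
$$

Consider the following three events:

1. $\operatorname{tr}K^0_{\mathcal I\mathcal I}\le g/16$ in every stage.
2. The algorithm meets its guarantee at $J/2$ or more checkpoints.
3. It meets its guarantee at the end of the stream.

They fail with probabilities at most $1/8$, $1/2$ and $1/4$. For the second event, this follows from Markov's inequality, since the expected number of failed checkpoints is at most $J/4$. We may therefore fix an outcome in which all three hold.

**Growth at a successful checkpoint.** We have $\nu\|\Phi\|^2\le\varepsilon\le g/4$. So (7) gives $XX^\top-K\preceq(a_{j-1}+3g/4)I$. Restricting to $\mathcal I$ yields
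$$
K_{\mathcal I\mathcal I}\succeq(g/4)I_k .
$$

Let $Y'\in\mathbb R^{\ell\times k}$ be the codes of the first $k$ vectors of the stage. Then $A=A^0+Y'Y'^\top$. With $\mathcal I$ listed in order of arrival,
$$
(YX^\top)_{\cdot\,\mathcal I}=(Y^0X^{0\top})_{\cdot\,\mathcal I}+\sqrt g\,Y' .
$$
Since $A\succeq A^0$, every unit vector $c\in\mathbb R^k$ satisfies
$$
\frac{\sqrt g}{2}\le\big\|A^{-1/2}(YX^\top)_{\cdot\,\mathcal I}\,c\big\|
\le\sqrt{\operatorname{tr}K^0_{\mathcal I\mathcal I}}+\sqrt g\,\|A^{-1/2}Y'c\|
\le\frac{\sqrt g}{4}+\sqrt g\,\|A^{-1/2}Y'c\| .
$$
Thus $Y'^\top A^{-1}Y'\succeq I_k/16$, and
$$
\frac{\det A^0}{\det A}=\det\big(I_k-Y'^\top A^{-1}Y'\big)\le e^{-k/16}.
$$

**Conclusion.** Initially $\det A=\nu^\ell$. At least $J/2$ checkpoints succeed, so at the end $\ln\det(A/\nu)\ge kJ/32$. The final guarantee gives $\|Y\|^2\le M^2\kappa$, and hence
$$
\ln\det(A/\nu)\le\ell\ln\big(1+M^4\kappa/\varepsilon\big).
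$$
Since $J\ge\ln\kappa/(4\varepsilon)$, the theorem follows. ∎
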